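\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Rates for Bounding Copula Integrals\\ by Multivariate Shuffles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preischl showed that the extremal values of an integral over all $d$-copulas are limits of relaxed assignment problems. His theorem gives no rate, and for $d\geq3$ its approximating copulas are in general not shuffles of $M$. We show how to round the relaxed solution to a shuffle with $n$ pieces of equal width, and we determine the exact order of the worst case error of such shuffles for every concave modulus of continuity and every H\"older class. For integrands of smoothness $s$ and $d\geq3$, the order is $n^{-s}$ if $s<1$ and $(\sqrt{\log n}/n)^{\min(s,2)}$ if $s\geq1$. The logarithm is absent in dimension two, whereas in higher dimensions no finite smoothness removes it. We apply the results to rank based dependence measures.
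\end{abstract}

\section{Introduction}
A \textit{copula} is the joint distribution function of random variables that are each uniform on $[0,1]$. If the marginal laws of a random vector are known and its dependence structure is not, the search for the worst value of an expectation leads to the problem
\begin{equation}\label{problem}
m(f):=\min_{C}\int_{[0,1]^d}f\,dC,
\end{equation}
where $C$ runs through all $d$-copulas. Maxima are covered by passing to $-f$.

Explicit solutions are rare, so one usually cuts each axis into $n$ equal intervals and matches the intervals by permutations. The Rearrangement Algorithm of Puccetti and R\"uschendorf \cite{PR} searches among such matchings. The corresponding copulas are the equidistant \textit{shuffles of $M$}. For $d=2$, Hofer and Iac\`o \cite{HI} computed the best shuffle from an assignment problem and proved convergence to \eqref{problem} for continuous $f$. Preischl \cite{P} extended the convergence to all $d$ by using the continuous relaxation of the assignment problem. As he points out, the solutions are then no longer shuffles.

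The error of the relaxation is well understood. Bartels and Hertzog \cite{BH} obtained estimates of order up to two for discretized transport with two marginals, and related second order arguments for several marginals appear in \cite{EN,NP}. Less is known about the cost of insisting on permutations, which in transport theory is called the Monge ansatz. Friesecke \cite{Fri} and Emami and Pass \cite{EP} gave examples in which the ansatz fails, and the latter, who treat the quadratic cost, suggest quantifying its error. For a discretization by $n$ free particles of equal weight and $s$-H\"older costs, $s\leq1$, Cances, M\'erigot and Nenna \cite{CMN} proved upper bounds governed by the box dimension $D$ of the support of an optimizer. These are at best of order $n^{-s/D}$, with separate results for supermodular costs. Maga \cite{Ma} studied the approximation of a given bivariate copula by permutations in the rectangular distance.

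The aim of this paper is to prove Preischl's theorem with shuffles and with the best possible rate. For $d\geq3$ and integrands of smoothness $s$, the worst case error of the best equidistant shuffle with $n$ pieces turns out to have the exact order
\[
n^{-s}\quad(0<s<1),\qquad \Big(\frac{\sqrt{\log n}}{n}\Big)^{s}\quad(1\leq s\leq2),\qquad \frac{\log n}{n^2}\quad(2\leq s<\infty).
\]
We also find the exact order for an arbitrary concave modulus of continuity, so that all continuous integrands are covered. Nothing is assumed about the optimizers of \eqref{problem}.

The proofs use ideas from the discrepancy theory of permutations, which Eisenbrand, P\'alv\"olgyi and Rothvo{\ss} \cite{EPR} linked to the integrality gap of bin packing. Our rounding is a randomized form of the block argument of Bohus \cite{Bo}. Our lower bounds start from the three permutations of Newman, Neiman and Nikolov \cite{NNN}, whose self-similar limit also occurs as a transport plan in \cite{DGN}. They use a martingale by which Franks \cite{Fra} showed that the root mean square discrepancy of six permutations can be of order $\sqrt{\log n}$, matching the known upper bound. Beyond these ideas, we need a first moment lower bound that is local in scale, a cancellation of the first order rounding error, and smooth integrands that force almost optimal shuffles onto the self-similar set.

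\section{Mathematical Foundations}
We identify a $d$-copula with its probability measure on $[0,1]^d$. The set $\mathcal{C}^d$ of all $d$-copulas is weakly compact, so \eqref{problem} is attained for continuous $f$. Throughout, $|\cdot|$ and $\dist$ refer to the maximum norm, and $\langle y\rangle$ is the distance from $y\in\R$ to the nearest integer.

\begin{definition}\textbf{(Function classes)}
A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We write $f\in\Hol^\omega$ if $|f(x)-f(y)|\leq\omega(|x-y|)$ on $[0,1]^d$. For $s>0$, we write $f\in\Hol^s$ if $f$ has continuous derivatives up to order $\lceil s\rceil-1$ and those of highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$.
\end{definition}

Every continuous function on $[0,1]^d$ lies in some $\Hol^\omega$. A modulus is subadditive, and $\omega(u)/u$ is nonincreasing. For $1<\beta\leq2$, let $\|f\|_\beta$ be the least constant that bounds all $|\partial_kf(x)|$ and all quotients $|\partial_kf(x)-\partial_kf(y)|/|x-y|^{\beta-1}$. If $\|f\|_\beta\leq1$, then
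\begin{equation}\label{taylor}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\leq d\,|y-x|^\beta.
\end{equation}

For probability measures $\nu,\nu'$ on $[0,1]$, let $W_\omega(\nu,\nu')$ be the optimal transport cost for the cost function $\omega(|u-v|)$. It satisfies the triangle inequality. For $\omega(u)=u$ we write $W_1$. This is the $L^1$ distance of the distribution functions. It is attained by the monotone coupling, and also by a coupling that leaves the common mass of $\nu$ and $\nu'$ in place; see \cite{V}.

We turn to assignment problems. Put $z_r:=(r-\frac12)/n$, and for $e\in\mathcal{I}:=\{1,\dots,n\}^d$ let $I_e$ be the grid cube with side $1/n$ and center $z_e:=(z_{e_1},\dots,z_{e_d})$. The \textit{relaxed axial assignment problem} is
\begin{equation}\label{lp}
\LP_n(f):=\min\Big\{\frac1n\sum_{e\in\mathcal I}f(z_e)x_e:\ x\geq0,\ \sum_{e:\,e_k=r}x_e=1\text{ for all }k,r\Big\}.
\end{equation}
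A vertex of the feasible region has at most $dn$ nonzero entries. We write $\AP_n(f)$ for the minimum under the additional constraint $x_e\in\{0,1\}$. Equivalently, $\AP_n(f)$ is the minimum of $\frac1n\sum_if(p_i)$ over all \textit{arrangements}, that is, over points $p_1,\dots,p_n$ such that $(p_{1k},\dots,p_{nk})$ is a permutation of $(z_1,\dots,z_n)$ for each $k$. For $d=2$, Birkhoff's theorem gives $\AP_n=\LP_n$.

\begin{definition}\textbf{(Equidistant shuffles of $M$)}
Given an arrangement, choose a main diagonal in each of the $n$ grid cubes centered at its points, and spread the mass $1/n$ uniformly along each chosen diagonal. The resulting copula is called an $n$-shuffle. We write $\Sh_n(f)$ for the minimum of $\int f\,dC$ over all $n$-shuffles.
\end{definition}

The result that we improve is the following.

\begin{theorem}[Preischl \cite{P}]\label{old}
Let $f$ be continuous, and let $f_n$ equal the minimum of $f$ on each grid cube, or the maximum on each grid cube. Then $\min_{C\in\mathcal C^d}\int f_n\,dC$ is attained by spreading an optimal solution of the relaxed assignment problem for $f_n$ uniformly over the cubes. These minima converge to $m(f)$, and a subsequence of the minimizers converges weakly to a minimizer of \eqref{problem}.
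\end{theorem}

The elementary part of the error analysis is collected in the next lemma; compare \cite{BH,EN}.

\begin{lemma}\label{easy}
Both $|\LP_n(f)-m(f)|$ and $|\Sh_n(f)-\AP_n(f)|$ are at most $\omega(1/n)$ if $f\in\Hol^\omega$, and at most $2dn^{-\beta}$ if $\|f\|_\beta\leq1$.
\end{lemma}
\begin{proof}
Replace the unit mass at $z_e$ by the uniform distribution on $I_e$ or on a main diagonal of $I_e$. The barycenter stays fixed, so the integral of $f$ changes by at most $\omega(1/n)$, respectively by at most $dn^{-\beta}$ in view of \eqref{taylor}. This bounds $|\Sh_n-\AP_n|$ and $m-\LP_n$.

Conversely, let $U$ be distributed according to a minimizer of \eqref{problem}. If $U_k\in[z_1,z_n]$, round $U_k$ at random to one of the two adjacent values $z_r$, with conditional mean $U_k$. Otherwise round it to the nearest $z_r$. Given $U$, do this independently for all $k$, and call the result $Z$. Each $Z_k$ is uniform on $\{z_1,\dots,z_n\}$, so $\LP_n(f)\leq\E f(Z)$. Moreover $|Z-U|\leq1/n$ and $\E\big|\E[Z_k-U_k\mid U]\big|\leq n^{-2}$. Thus $\E f(Z)-m(f)$ is at most $\omega(1/n)$, respectively $dn^{-2}+dn^{-\beta}$.
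\end{proof}

\section{Main Results}
Set $T:=\lfloor\log_2n\rfloor+1$ and, for a modulus $\omega$,
\[
R_\omega(n):=\sum_{t=0}^{T-1}\frac{\omega(2^t/n)}{2^t\sqrt{t+1}}.
\]
We have $R_\omega(n)\geq\omega(1/n)$, and $R_\omega(n)\to0$ by dominated convergence.

\begin{theorem}\label{main1}
There is an absolute constant $c>0$ such that the following holds for all $d\geq3$, all $n\geq1$ and every modulus $\omega$.
\begin{enumerate}[(a)]
\item Every $f\in\Hol^\omega$ satisfies $0\leq\Sh_n(f)-m(f)\leq(4d^2+2)R_\omega(n)$.
\item Some $f\in\Hol^\omega$ satisfies $\Sh_n(f)-m(f)\geq cR_\omega(n)$.
\end{enumerate}
\end{theorem}

For $\omega(u)=u^s$, the rate $R_\omega(n)$ has the order $n^{-s}$ if $s<1$ and $\sqrt{\log n}/n$ if $s=1$. By compactness of $\mathcal C^d$, any sequence of copulas whose integrals tend to $m(f)$ has weak limit points, and all of them solve \eqref{problem}. Hence the convergence statements of Theorem \ref{old} hold for optimal $n$-shuffles in every dimension.

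For differentiable integrands the rate is better, and a single function shows that it is sharp for all large $n$.

\begin{theorem}\label{main2}
Let $d\geq3$, $s>1$ and $\beta:=\min(s,2)$.
\begin{enumerate}[(a)]
\item There is a constant $c_d$, depending only on $d$, such that for all $f\in\Hol^s$ and $n\geq2$
\[
0\leq\Sh_n(f)-m(f)\leq c_d\|f\|_\beta\Big(\frac{\sqrt{\log n}}n\Big)^\beta.
\]
\item There is an $f\in\Hol^s$ such that
\[
\liminf_{n\to\infty}\Big(\frac n{\sqrt{\log n}}\Big)^\beta\big(\Sh_n(f)-m(f)\big)>0.
\]
\end{enumerate}
\end{theorem}

By Lemma \ref{easy}, the logarithm comes entirely from the integer constraint. So for every $s\geq1$ and $d\geq3$, the worst case integrality gap $\AP_n-\LP_n$ also has the exact order $(\sqrt{\log n}/n)^{\min(s,2)}$ as $n\to\infty$. For $d=2$ the gap is zero, and shuffles achieve $O(n^{-\min(s,2)})$.

Both upper bounds come from one rounding procedure. We write $x(P):=\sum_{e\in P}x_e$.

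\begin{lemma}\label{round}
Let $x$ be a vertex of the feasible region of \eqref{lp} with support $E$, and let $\prec_1,\dots,\prec_d$ be linear orders on $E$. There is a martingale $x=x^0,x^1,\dots,x^T=:X$ in $[0,1]^E$ with $x^t(E)=n$ and $X\in\{0,1\}^E$ such that:
\begin{enumerate}[(i)]
\item $x^t$ has at most $dn2^{-t}$ fractional entries, and integer entries never change;
\item $\E\big(x^b(P)-x^a(P)\big)^2\leq4d^2(b-a)$ for $0\leq a<b\leq T$ and every initial segment $P$ of one of the orders.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be the set of fractional entries of $x^t$. If $|F|\geq2d$, split $F$ in each of the $d$ orders into $\lfloor|F|/(2d)\rfloor$ consecutive blocks of at most $4d$ elements. This gives at most $|F|/2$ blocks in all. If $|F|<2d$, take $F$ as the only block.

Suppose there is a vector $v\neq0$ that is supported on the currently fractional entries and has sum zero on each block. The line through the current point in direction $v$ meets $[0,1]^E$ in a segment. Move to one of its two endpoints, with probabilities that make the mean displacement zero. This makes at least one more entry an integer. Repeat, with the same blocks, until there is no such $v$, and call the result $x^{t+1}$.

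The total sum is preserved, and $x^{t+1}$ has no more fractional entries than there are blocks. If $|F|<2d$, at most one remains, and hence none, because the sum is an integer. This proves (i). Since $dn2^{-(T-1)}<2d$, it also shows that $X$ is integral.

The set $P\cap F$ consists of full blocks and a part of one further block. The change of the sum on this part is opposite to the change on the rest of that block, and one of these two sets has at most $2d$ elements. Hence $|x^{t+1}(P)-x^t(P)|\leq2d$, and (ii) follows from the orthogonality of martingale increments.
\end{proof}

The vector $X$ selects $n$ grid points whose expected average cost is that of $x$. It remains to move them into an arrangement.

\begin{proof}[Proof of Theorem \ref{main1}(a)]
Apply Lemma \ref{round} to an optimal vertex, where $\prec_k$ sorts $E$ by increasing $e_k$. Fix $k$ and put $\nu^t:=\frac1n\sum_ex^t_e\delta_{z_{e_k}}$. Then $\nu^0$ is uniform on $\{z_1,\dots,z_n\}$. For $a<b$, property (ii) gives
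\[
\E W_1(\nu^a,\nu^b)=\frac1{n^2}\sum_{r=1}^{n-1}\E\big|(x^b-x^a)(\{e:e_k\leq r\})\big|\leq\frac{2d\sqrt{b-a}}n.
\]
By (i), some optimal coupling for $W_1(\nu^a,\nu^b)$ moves a mass of at most $\kappa:=d2^{-a}$. Concavity therefore gives $W_\omega\leq\kappa\,\omega(W_1/\kappa)$. With $w_t:=2^{-t}\omega(2^t/n)$, Jensen's inequality yields
\[
\E W_\omega(\nu^a,\nu^b)\leq d2^{-a}\omega\big(2\sqrt{b-a}\cdot2^a/n\big)\leq2d\sqrt{b-a}\,w_a.
\]
We use this with $a=2^j-1$ and $b=\min(2^{j+1}-1,T)$, for all $j\geq0$ with $2^j\leq T$. The sequence $w_t$ is nonincreasing, so for $j\geq1$
\[
2^{j/2}w_{2^j-1}\leq2\sum_{t=2^{j-1}}^{2^j-1}\frac{w_t}{\sqrt{t+1}}.
\]
The triangle inequality now gives $\E W_\omega(\nu^0,\nu^T)\leq4dR_\omega(n)$.

Both $\nu^0$ and $\nu^T$ are sums of $n$ atoms of mass $1/n$. By Birkhoff's theorem, $W_\omega(\nu^0,\nu^T)$ is attained by matching the $n$ selected points bijectively with $z_1,\dots,z_n$. Replace their $k$-th coordinates accordingly, and do so for each $k$. The result is an arrangement. Changing the coordinates one at a time shows that its expected cost is at most $\LP_n(f)+4d^2R_\omega(n)$. Lemma \ref{easy} completes the proof.
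\end{proof}

For smooth $f$, the selected points move by about $\sqrt{\log n}/n$, and we must show that the first order effect of this movement almost cancels. Here the optimality of $x$ is essential.

\begin{proof}[Proof of Theorem \ref{main2}(a)]
Assume $\|f\|_\beta\leq1$, and put $V:=4d^2T$ and $h:=\sqrt V/n$. We may assume $h\leq1$, since otherwise $n$ is bounded in terms of $d$. Let $x$ be an optimal vertex. Let $\prec_k$ sort its support by increasing $e_k$, with ties broken by decreasing $\partial_kf(z_e)$. Apply Lemma \ref{round} and put
\[
\pi_k(e):=X(\{e':e'\preceq_ke\}).
\]
For a selected $e$, this is its rank among the selected indices. So the points $z_{\pi(e)}$ with $X_e=1$ form an arrangement. Fix $k$ and write $\prec$ for $\prec_k$.

\emph{Size of the displacement.} Let $a_1\leq\dots\leq a_n$ be the $k$-th entries of the selected indices, and let $D(r):=\#\{j:a_j\leq r\}-r$ for $1\leq r\leq n$. For an integer $t\geq1$, we have $j-a_j\geq t$ exactly when $D(j-t)\geq t$, and $j-a_j\leq-t$ exactly when $D(j+t-1)\leq-t$, where the arguments of $D$ must lie in $\{1,\dots,n\}$. Since $-r\leq D(r)\leq n-r$, these correspondences are bijective. Hence the lists $(j-a_j)_j$ and $(D(r))_r$ agree up to order, and (ii) gives
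\begin{equation}\label{second}
\E\sum_eX_e(\pi_k(e)-e_k)^2=\sum_{r=1}^n\E D(r)^2\leq nV.
\end{equation}

\emph{Mean of the displacement.} Put $y_e:=\E[X_e(\pi_k(e)-e_k)]$. By \eqref{second} and the Cauchy--Schwarz inequality, $\sum_e|y_e|\leq n\sqrt V=n^2h$. The function $\Gamma(u):=\int_0^u\lceil v\rceil\,dv$ is convex, and $\Gamma(u)\geq u(u+1)/2$ with equality at the integers. For an initial segment $P$ we have $\sum_{e\in P}X_e\pi_k(e)=\Gamma(X(P))$, while the constraints in \eqref{lp} give $\sum_{e\in P}x_ee_k=\Gamma(x(P))$. As $\E X=x$,
\begin{equation}\label{partial}
0\leq\sum_{e\in P}y_e=\E\Gamma(X(P))-\Gamma(x(P))\leq\tfrac12\operatorname{Var}X(P)\leq\tfrac12V.
\end{equation}
The sum vanishes for $P=E$.

\emph{Use of optimality.} Put $g_e:=\partial_kf(z_e)$. Let $e\prec e'$ and $\tau:=z_{e'_k}-z_{e_k}$. If $\tau>0$, move a small amount of mass from each of $e,e'$ to the two indices obtained by exchanging their $k$-th entries. This preserves feasibility, so it cannot lower the cost, and we get $0\leq\tau(g_e-g_{e'})+2\tau^\beta$. Therefore
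\[
g_{e'}-g_e\leq2\tau^{\beta-1}\leq2h^{\beta-1}+2h^{\beta-2}\tau.
\]
For $\tau=0$ the same holds by the rule for ties. Set $v_e:=g_e-2h^{\beta-2}z_{e_k}$ and $\bar v_e:=\min_{e'\preceq e}v_{e'}$. Then $0\leq v_e-\bar v_e\leq2h^{\beta-1}$, and $\bar v$ is nonincreasing with total decrease at most $2+2h^{\beta-2}\leq4h^{\beta-2}$. Summation by parts with \eqref{partial} gives
\[
\sum_ey_e\bar v_e\leq2Vh^{\beta-2}=2n^2h^\beta\qquad\text{and}\qquad\sum_ey_ez_{e_k}\leq0.
\]
Also $\sum_ey_e(v_e-\bar v_e)\leq2n^2h^\beta$. Altogether $n^{-2}\sum_eg_ey_e\leq4h^\beta$.

Finally, expand $f(z_{\pi(e)})$ around $z_e$ by \eqref{taylor}. We have just bounded the mean of the linear term for each $k$. By \eqref{second} and Jensen's inequality, the remainder contributes at most $d^2h^\beta$. Hence
\[
\AP_n(f)\leq\E\,\frac1n\sum_{e:\,X_e=1}f(z_{\pi(e)})\leq\LP_n(f)+(4d+d^2)h^\beta,
\]
and Lemma \ref{easy} gives the claim.
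\end{proof}

For the lower bounds it suffices to treat $d=3$. Indeed, the values $m$ and $\Sh_n$ of a function of the first three variables do not depend on $d\geq3$.

The three \textit{children} of a cube $Q=y+[0,\ell]^3$ are
\[
Q_a:=y+\tfrac\ell3\big(u_a+[0,1]^3\big),\qquad u_0=(0,1,2),\quad u_1=(1,2,0),\quad u_2=(2,0,1).
\]
Let $\Q_j(B)$ be the set of the $3^j$ descendants of generation $j$ of a cube $B$, and let $Q^{(k)}$ be the projection of $Q$ to the $k$-th axis. The following facts are immediate by induction.
\begin{itemize}
\item For each $k$, the intervals $Q^{(k)}$ with $Q\in\Q_j(B)$ tile $B^{(k)}$.
\item The centers of $B$ and of all its descendants have the same coordinate sum.
\item The distance between distinct cubes of $\Q_j(B)$ is at least their side length.
\end{itemize}
We write $Q'<_kQ$ if $Q'^{(k)}$ lies to the left of $Q^{(k)}$. If the projections of finitely many cubes tile $[0,1]$ on each axis, their union carries a copula: give each cube a uniformly distributed mass equal to its side length. Finally, put
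\[
\sigma_L(y):=\Big(\sum_{j=1}^L\langle y/3^j\rangle^2\Big)^{1/2},
\]
and note that $|\sigma_L(y)-\sigma_L(y')|\leq|y-y'|$.

The martingale in the next lemma is the one found by Franks \cite{Fra}. We estimate its first moment by a stopping argument of the kind used for Burkholder's weak type inequality \cite{Bu}.

\begin{lemma}\label{mart}
Let integers $N(Q)$ be given for $Q\in\Q_L(B)$, and extend $N$ additively to the earlier generations. For $Q\in\Q_j(B)$ define
\[
Y_B(Q):=\sum_{k=1}^3\Big(\tfrac12N(Q)+\sum_{Q'\in\Q_j(B),\ Q'<_kQ}N(Q')\Big).
\]
Then the mean of $Y_B$ over $\Q_L(B)$ is $\frac32N(B)$, and for every $\gamma\in\R$
\[
3^{-L}\sum_{Q\in\Q_L(B)}|Y_B(Q)-\gamma|\geq\frac{\sigma_L(N(B))}{27}.
\]
\end{lemma}
\begin{proof}
Reading off the three orders of the children gives, with indices modulo $3$,
\[
Y_B(Q_a)-Y_B(Q)=\tfrac12\big(N(Q_{a+2})-N(Q_{a+1})\big).
\]
Let $G_0=B$, and let $G_j$ be a uniformly chosen child of $G_{j-1}$. Then $Z_j:=Y_B(G_j)-\gamma$ is a martingale, which proves the first claim. The conditional variance of its step from $Q$ is
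\[
v(Q)=\tfrac14\sum_{a}\big(N(Q_a)-\tfrac13N(Q)\big)^2.
\]
The numbers $\xi_j:=N(G_j)-3^{-j}N(B)$ satisfy $\xi_0=0$ and $|\xi_j|\leq\frac13|\xi_{j-1}|+2\sqrt{v(G_{j-1})}$. Since $N(G_j)$ is an integer, also $|\xi_j|\geq\langle N(B)/3^j\rangle$. With $\sigma:=\sigma_L(N(B))$, Minkowski's inequality gives, on every path,
\[
\sum_{j=0}^{L-1}v(G_j)\geq\frac19\sum_{j=1}^L\xi_j^2\geq\frac{\sigma^2}9.
\]
Take any $\lambda>6\,\E|Z_L|$. Let $\tau$ be the first $j<L$ for which some child $Q$ of $G_j$ has $|Y_B(Q)-\gamma|>\lambda$, and let $\tau=L$ if there is none. This is a stopping time, and $|Z_\tau|\leq\lambda$ because $|Z_0|\leq\E|Z_L|$. Each child is chosen with probability $\frac13$, so Doob's inequality gives
\[
\Pro(\tau<L)\leq3\,\Pro\big(\max_j|Z_j|>\lambda\big)\leq\tfrac12.
\]
Consequently $\lambda^2\geq\E Z_\tau^2\geq\E\sum_{j<\tau}v(G_j)\geq\sigma^2/18$. Thus $\E|Z_L|\geq\sigma/(6\sqrt{18})\geq\sigma/27$.
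\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(b)]
Choose $J$ with $3^J\leq2n<3^{J+1}$ and put $\theta:=3^J/(2n)\in(\frac13,1)$. We call the cubes in $\Q_J([0,\theta]^3)$ \textit{leaves}; their side is $1/(2n)$. Let $K$ be the union of the leaves and of the cube $[\theta,1]^3$. Then $f_1:=\omega(\dist(\cdot,K))$ lies in $\Hol^\omega$, and $m(f_1)=0$ because $K$ carries a copula.

Fix an arrangement, and put $\delta_i:=\dist(p_i,K)$ and
\[
\Phi(\ell):=1+\sum_{i=1}^n\min(\delta_i,\ell).
\]
We claim that, with an absolute constant $c_1>0$,
\begin{equation}\label{claim}
\Phi(\ell)\geq c_1\sqrt{L+1}\qquad\text{for }\ell=\frac{3^L}{2n},\quad0\leq L\leq J.
\end{equation}
Write $\Delta:=\Phi(\ell)\geq1$. We may assume that $L$ exceeds a large absolute constant and that $\Delta\leq\sqrt L$. Assign each $i$ to a nearest one of the cubes that form $K$. Let $N(Q)$ count the indices assigned to the leaf $Q$, and extend $N$ additively. The family $\mathcal B:=\Q_{J-L}([0,\theta]^3)$ consists of $\theta/\ell\geq2n/3^{L+1}$ cubes of side $\ell$.

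\emph{Step 1: many of the counts $N(B)$ are hard to divide by three.} Put $u:=3^{L/2}$, so that $u/n\leq\ell$. Call $i$ far if $\delta_i>u/n$. At most $n\Delta/u$ indices are far. Let $B\in\mathcal B$, and suppose that $i$ is not far. If $i$ is assigned to a leaf in $B$, then $p_{i1}$ is within $u/n$ of $B^{(1)}$. If $p_{i1}$ lies in $B^{(1)}$ and is further than $u/n$ from its endpoints, then $i$ is assigned to a leaf in $B$. Counting the values $z_r$ in these intervals gives
\[
\sum_{B\in\mathcal B}|N(B)-n\ell|\leq(2u+1)|\mathcal B|+\frac{2n\Delta}u\leq6\Delta u|\mathcal B|.
\]
So at least half of the cubes $B\in\mathcal B$ satisfy
\[
|N(B)-3^L/2|\leq12\sqrt L\,3^{L/2}\leq\tfrac14\,3^{3L/4}.
\]
For these cubes, $\langle N(B)/3^j\rangle\geq\frac14$ whenever $3L/4\leq j\leq L$. Hence $\sigma_L(N(B))\geq\sqrt L/8$.

\emph{Step 2: $\Delta$ controls the oscillation of $Y_B$.} If $i$ is assigned to a leaf, let $q_i$ be the center of that leaf. Otherwise let $q_i$ be a point of $[\theta,1]^3$ nearest to $p_i$. Then $|p_i-q_i|\leq\delta_i+1/(4n)$. Define
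\[
D_k(t):=\#\{i:q_{ik}\leq t\}-nt.
\]
Write $D_I$ for the mean of a function $D$ over an interval $I$. Consider the seminorm $[D]:=\sum_I\int_I|D-D_I|$, where $I$ runs through the partition of $[0,\theta]$ into intervals of length $\ell$. The indicator of an interval of length $y$ has seminorm at most $2\min(y,\ell)$, since its integral is $y$ and it is nonconstant on at most two of the $I$. The function $\#\{i:p_{ik}\leq t\}-nt$ is bounded by $\frac12$ in absolute value. It differs from $D_k$ by a signed sum of the indicators of the intervals between $p_{ik}$ and $q_{ik}$. Thus
\[
[D_k]\leq1+2\sum_i\Big(\min(\delta_i,\ell)+\frac1{4n}\Big)\leq2\Delta.
\]
For a leaf $Q$ with center $y$, the mean of $D_k$ over $Q^{(k)}$ is $\sum_{Q'<_kQ}N(Q')+\frac12N(Q)-ny_k$, where $Q'$ runs through all leaves. The sum $y_1+y_2+y_3$ does not depend on $Q$, and the leaves outside $B\in\mathcal B$ contribute the same amount for all $Q\in\Q_L(B)$. So there are constants $\gamma_B$ with
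\[
Y_B(Q)-\gamma_B=\sum_{k=1}^3\big((D_k)_{Q^{(k)}}-(D_k)_{B^{(k)}}\big),\qquad Q\in\Q_L(B).
\]
Take absolute values, multiply by the side $\ell3^{-L}$ of a leaf, and sum. Lemma \ref{mart} and Step 1 give
\[
6\Delta\geq\ell\sum_{B\in\mathcal B}3^{-L}\sum_{Q\in\Q_L(B)}|Y_B(Q)-\gamma_B|\geq\frac\theta2\cdot\frac{\sqrt L}{8\cdot27}.
\]
This proves \eqref{claim}.

\emph{Step 3: passing to $\omega$.} Let $\tau_t:=2^t/n$ for $0\leq t<T$. The largest $L$ with $3^L\leq2^{t+1}$ satisfies $L\leq J$ and $L+1\geq(t+1)/2$. So \eqref{claim} gives $\Phi(\tau_t)\geq c_2\sqrt{t+1}$ with $c_2:=c_1/\sqrt2$.

Let $\bar\omega$ interpolate $\omega$ linearly at $0,\tau_0,\dots,\tau_{T-1}$ and be constant afterwards. Then $\bar\omega\leq\omega$ and $\bar\omega=\sum_tb_t\min(\cdot,\tau_t)$, where $b_t\geq0$ and $\sum_tb_t=n\,\omega(1/n)$. Moreover
\[
R_\omega(n)=R_{\bar\omega}(n)=\frac1n\sum_{t=0}^{T-1}b_t\sum_{j=0}^{T-1}\frac{\min(1,2^{t-j})}{\sqrt{j+1}}\leq\frac3n\sum_{t=0}^{T-1}b_t\sqrt{t+1}.
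\]
It follows that
\[
\frac1n\sum_if_1(p_i)+\omega(1/n)\geq\frac1n\sum_tb_t\Phi(\tau_t)\geq\frac{c_2}3R_\omega(n).
\]
The arrangement was arbitrary, so Lemma \ref{easy} gives $\Sh_n(f_1)\geq\frac{c_2}3R_\omega(n)-2\omega(1/n)$.

To absorb the last term, consider
\[
f_2(x):=\omega\Big(\frac{\langle n(x_1-x_2)+\frac12\rangle}{2n}\Big),
\]
which lies in $\Hol^\omega$. A copula with $x_2=x_1+1/(2n)$ modulo $1$ shows that $m(f_2)=0$. Along a main diagonal of a grid cube, $n(x_1-x_2)$ is either a constant integer or uniformly distributed modulo $1$. Hence $\Sh_n(f_2)\geq\frac12\omega(1/(8n))\geq\omega(1/n)/16$. We conclude that $\Sh_n(f_1)+32\,\Sh_n(f_2)\geq\frac{c_2}3R_\omega(n)$, so one of $f_1,f_2$ has the required property with $c=c_2/99$.
\end{proof}

A smooth function cannot grow linearly away from its set of minima. We can, however, obtain linear growth after subtracting functions of one variable, whose integrals are the same for all copulas. This is the idea of the next construction.

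\begin{proof}[Proof of Theorem \ref{main2}(b)]
Put $A:=\lceil s\rceil+1$, $\kappa:=(\beta-1)/(2A+4)$ and $L=L(n):=\lfloor\kappa\log_3n\rfloor$. Fix an even $r\geq4$ with $(r-1)\kappa>18\log3$. Implied constants in this proof do not depend on $n$ or on the generation $j$.

\emph{Step 1: side lengths.} We claim that there are $\theta_1,\dots,\theta_r>0$ with sum $1$ such that
\begin{equation}\label{digits}
\max_b\sigma_L(n\theta_b)^2\geq L/54\qquad\text{for all large }n.
\end{equation}
Choose $\theta_1,\dots,\theta_{r-1}$ independently and uniformly in $[\frac1{2r},\frac1r]$, and let $\theta_r$ complete the sum. If the ternary digit of $y$ in the place $3^{j-1}$ is $1$, then $\langle y/3^j\rangle\geq\frac13$. For $y$ uniform on $[0,3^L)$, these $L$ digits are independent and uniform. By Hoeffding's inequality, fewer than $L/6$ of them equal $1$ with probability at most $e^{-L/18}$. Once $n/(2r)\geq3^L$, the density of $n\theta_b$ modulo $3^L$ is at most twice the uniform density, for each $b<r$. So the inequality in \eqref{digits} fails with probability at most $(2e^{-L/18})^{r-1}$. This is summable in $n$, and the Borel--Cantelli lemma proves the claim. Fix such $\theta_b$ and put $\theta_*:=\min_b\theta_b$.

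\emph{Step 2: the function.} Place cubes $B_1,\dots,B_r$ with sides $\theta_1,\dots,\theta_r$ so that their projections tile $[0,1]$ on each axis. Use the order $1,2,\dots,r$ on the first axis, the order $2,4,\dots,r,1,3,\dots,r-1$ on the second, and the reverse of the latter on the third. No two cubes are neighbors on both of the first two axes. Hence distinct cubes of $\Q_j:=\bigcup_b\Q_j(B_b)$ have distance at least $\theta_*3^{-j}$. Let $K_j$ be the union of the cubes in $\Q_j$.

For $Q\in\Q_j$, take a smooth $\chi_Q$ with values in $[0,1]$ that equals $1$ within distance $\theta_*3^{-j}/4$ of $Q$, vanishes beyond distance $\theta_*3^{-j}/3$, and has derivatives of each order $l$ of size $O_l(3^{jl})$. For fixed $j$ the supports are disjoint. For an interval $I=[u,v]$ put $\psi_I(t):=(t-u)(t-v)$. Define $\varphi_{jk}$ on $[0,1]$ by $\varphi_{jk}=\psi_{Q^{(k)}}$ on $Q^{(k)}$, for $Q\in\Q_j$, and put
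\[
g_j(x):=\sum_{Q\in\Q_j}\chi_Q(x)\sum_{k=1}^3\psi_{Q^{(k)}}(x_k)+1-\sum_{Q\in\Q_j}\chi_Q(x).
\]
We have $\varphi_{jk}\leq0$, and $\psi_I(t)\geq(v-u)\dist(t,I)$ for $t\notin I$. Since $g_j(x)$ is a convex combination of $1$ and the sums $\sum_k\psi_{Q^{(k)}}(x_k)$, we obtain
\begin{equation}\label{penalty}
g_j(x)-\sum_{k=1}^3\varphi_{jk}(x_k)\geq\theta_*3^{-j}\dist(x,K_j)\qquad\text{on }[0,1]^3,
\end{equation}
and the left side vanishes on $K_j$. Let $h_b(x)$ be $x_1+x_2+x_3$ minus the coordinate sum of the center of $B_b$. Our function is
\[
f:=H+\sum_{j\geq1}3^{-Aj}g_j,\qquad\text{where }H:=\sum_{b=1}^r\chi_{B_b}|h_b|^\beta.
\]
The series converges uniformly together with its derivatives up to order $\lceil s\rceil$. The function $|h_b|^\beta$ lies in $\Hol^s$, being a polynomial if $s\geq2$. So $f\in\Hol^s$.

Each $K_j$ carries a copula, and by compactness so does $\bigcap_jK_j$. On this intersection $H=0$, because each of its points is a limit of centers of descendants of one $B_b$. Therefore
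\[
m(f)\leq\sum_{j\geq1}3^{-Aj}\sum_{k=1}^3\int_0^1\varphi_{jk}(t)\,dt.
\]

\emph{Step 3: a good arrangement stays close to $K_L$.} Let $n$ be large and let $p_1,\dots,p_n$ be an optimal arrangement for $f$. Put
\[
\eta:=\AP_n(f)-m(f)+n^{-2},\qquad S:=\sum_i\dist(p_i,K_L).
\]
The function $\varphi_{jk}$ is Lipschitz, and its derivative has total variation at most $4$. The Peano kernel of the midpoint rule with nodes $z_1,\dots,z_n$ is bounded by $1/(8n^2)$, so this rule integrates $\varphi_{jk}$ with error at most $1/(2n^2)$. Summing \eqref{penalty} over $j$ and over the arrangement, we get
\begin{equation}\label{eta}
\frac1n\sum_iH(p_i)+\theta_*3^{-(A+1)L}\frac Sn\leq\eta.
\end{equation}
By Lemma \ref{easy}, $\Sh_n(f)-m(f)=\eta+O(n^{-\beta})$. It is thus enough to show that $\eta\geq c'(\sqrt{\log n}/n)^\beta$ for some $c'>0$ and all large $n$. We may restrict attention to those $n$ with $\eta\leq(\sqrt{\log n}/n)^\beta$. For these, \eqref{eta} and the choice of $\kappa$ give
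\[
3^LS=O\big(n^{-(\beta-1)/2}\log n\big)=o(1).
\]
Assign each $i$ to a cube of $\Q_L$ nearest to $p_i$. Let $N(Q)$ count the indices assigned to $Q$, and extend $N$ additively. Each $p_i$ is within distance $S$ of its cube. This has two consequences for large $n$. First, $H(p_i)=|h_b(p_i)|^\beta$ if the cube of $i$ lies in $B_b$. Second, counting first coordinates as in the previous proof,
\begin{equation}\label{count}
N(Q)\geq n\theta_*3^{-L}-2nS-1\geq\tfrac12n\theta_*3^{-L}\qquad\text{for all }Q\in\Q_L.
\end{equation}

\emph{Step 4: sorting.} For each $k$, let $q_{ik}$ be the point nearest to $p_{ik}$ in the $k$-th projection of the cube of $i$. Sort the indices by the order $<_k$ of their cubes, and within a cube by $q_{ik}$. Give them the values $z_1,\dots,z_n$ in this order, and call these values $\tilde p_{ik}$. This is a monotone matching of the $q_{ik}$ with $z_1,\dots,z_n$, so
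\[
\sum_i|\tilde p_{ik}-q_{ik}|\leq\sum_i|p_{ik}-q_{ik}|\leq S.
\]
Hence $\sum_{i,k}|\tilde p_{ik}-p_{ik}|\leq6S\leq1$.

The mean of $n\tilde p_{ik}$ over the indices assigned to $Q$ is $\frac12N(Q)+\sum_{Q'\in\Q_L,\,Q'<_kQ}N(Q')$. Put $\varepsilon_b:=N(B_b)-n\theta_b$. For $Q\in\Q_L(B_b)$, the mean of $n\,h_b(\tilde p_i)$ over these indices is therefore $Y_{B_b}(Q)-\gamma_b$, where
\[
\gamma_b:=\tfrac32n\theta_b-\sum_{k=1}^3\ \sum_{a:\,B_a<_kB_b}\varepsilon_a.
\]
By \eqref{count}, the triangle inequality, H\"older's inequality and \eqref{eta},
\begin{align*}
\frac{\theta_*}2\,3^{-L}\sum_{Q\in\Q_L(B_b)}|Y_{B_b}(Q)-\gamma_b|
&\leq\sum_{Q\in\Q_L(B_b)}\frac{N(Q)}n|Y_{B_b}(Q)-\gamma_b|\\
&\leq\sum_iH(p_i)^{1/\beta}+1\leq n\eta^{1/\beta}+1=:\Delta.
\end{align*}
The two parts of Lemma \ref{mart} now give
\[
\tfrac32N(B_b)-\gamma_b=O(\Delta)\qquad\text{and}\qquad\sigma_L(N(B_b))=O(\Delta).
\]
The orders on the second and third axis are opposite, and $\sum_a\varepsilon_a=0$. So $\frac32N(B_b)-\gamma_b=\sum_{a<b}\varepsilon_a+\frac12\varepsilon_b$, and induction on $b$ gives $\varepsilon_b=O(\Delta)$. Consequently
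\[
\sigma_L(n\theta_b)\leq\sigma_L(N(B_b))+|\varepsilon_b|=O(\Delta)\qquad\text{for all }b.
\]
By \eqref{digits}, $\sqrt{\log n}=O(n\eta^{1/\beta}+1)$, which is the required lower bound on $\eta$.
\end{proof}

The upper bounds are constructive. Given an optimal vertex of \eqref{lp} and values of $\omega$ or of $\nabla f$, the proofs produce a random $n$-shuffle whose expected error obeys the stated bound, using a number of arithmetic operations polynomial in $n$ and $d$. In the worst case, solving the integer problem exactly would gain only a factor that does not depend on $n$. The relaxed problem still has $n^d$ variables, and we have not optimized the dependence of the constants on $d$.

The lower bounds apply to every method that returns an arrangement, including the Rearrangement Algorithm on the midpoint grid. They do use that the pieces have equal width. If each grid interval may be subdivided into parts of lengths $x_e/n$, an optimal vertex directly gives a shuffle with at most $dn$ unequal pieces and error at most $2\omega(1/n)$.

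\section{Application to Dependence Measures}
Many dependence measures are affine functions of $\int f\,dC$ for a score function $f$. For $n$ observations without ties, with ranks $r_{ik}$ in the $k$-th component, a natural sample version of this integral is
\[
\frac1n\sum_{i=1}^nf\Big(\frac{r_{i1}-1/2}n,\dots,\frac{r_{id}-1/2}n\Big).
\]
The possible rank patterns are exactly the arrangements. So the least value of the statistic is $\AP_n(f)$, while the least value of the population quantity is $m(f)$. Here equal weights are dictated by the data. By Theorems \ref{main1} and \ref{main2} and Lemma \ref{easy}, the two minima differ by $O(\sqrt{\log n}/n)$ for Lipschitz scores and by $O(\log n/n^2)$ for scores with a Lipschitz gradient. For $d\geq3$, neither bound can be improved over its class.

The example treated in \cite{P} is the multivariate Spearman coefficient
\[
\rho(C)=\frac{d+1}{2^d-d-1}\Big(2^d\int\Pi\,dC-1\Big),\qquad\Pi(x)=x_1\cdots x_d.
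\]
The value $m(\Pi)$ is known from the work of Wang and Wang \cite{WW}, so this case serves only as an illustration. Since $\Pi$ is affine in each variable, its mean over $I_e$ is $\Pi(z_e)$, and hence $m(\Pi)\leq\LP_n(\Pi)$. For the same reason, the rounding in Lemma \ref{easy} satisfies
\[
\E[\Pi(Z)\mid U]=\Pi\big(\E[Z\mid U]\big)\leq\Pi(U)+\sum_{k=1}^d\max(z_1-U_k,0).
\]
Taking expectations gives the enclosure
\[
\LP_n(\Pi)-\frac d{8n^2}\leq m(\Pi)\leq\LP_n(\Pi).
\]
For $d=3$ and $n=40$, a single linear program thus confines the minimum of $\rho$ to an interval of length $3/1600$. In every fixed dimension, rounding the solution of the linear program gives a rank pattern whose coefficient is, in expectation, within $O(\log n/n^2)$ of this minimum.

\end{document}
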